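# Charge pump phase-locked loop with nonlinear VCO: global stability and pull-in range

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pull-in range of a charge pump phase-locked loop (CP-PLL) is commonly said to be limited only by the tuning range of its voltage controlled oscillator (VCO). In this paper the claim is studied for the exact model of the ideal second-order loop with an arbitrary nondecreasing Lipschitz tuning curve. Saturation, overload and cycle slipping are included. If the curve takes the reference frequency at exactly one voltage, one explicit inequality guarantees lock from every initial state, at any loop gain. Hence, if the curve increases strictly between two positive frequency limits and the filter capacitor exceeds an explicit value, the pull-in range covers the whole open tuning range. For fixed $RC/T_{\rm ref}>1$ and in the limit of small loop gain, the critical ratio of the largest to the smallest VCO gain is shown to be exactly $1+8RC/T_{\rm ref}$. Below it every tuning curve gives global stability, and above it some curves give hidden oscillations.

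## I. Introduction

A charge pump phase-locked loop synchronizes a VCO with a reference signal by means of current pulses from a phase-frequency detector (PFD). A basic design problem is to find its pull-in range, that is, the reference frequencies for which lock is acquired from any initial state.

F. Gardner [1] analyzed the loop by linearization. Exact nonlinear models of the second-order loop were studied by M. van Paemel [2] and by P. Curran, C. Bi and O. Feely [3]. N. Kuznetsov et al. [4] gave a closed form model with cycle slipping and VCO overload, and recorded the hypothesis that the hold-in and pull-in ranges coincide and are infinite. In [5] the hold-in range was computed, and limit cycles were found which bound the admissible reference period from above. Locking of particular circuits has been verified by computer reachability analysis [6].

In the models of [4], [5] the VCO is linear, apart from the cutoff at zero frequency. A real tuning curve bends and saturates, and the pull-in process can sweep all of it. The textbook rule, quoted in [5, Sec. VI], is that the pull-in range is limited only by the VCO tuning range. We know of no earlier analytic criterion that justifies this rule for the exact model.

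Here the cutoff of [4] is replaced by an arbitrary nonnegative, nondecreasing Lipschitz curve. The PFD and the charge pump remain ideal, and the reference frequency is constant. Theorem 1 gives a criterion of global stability that places no upper bound on the loop gain and no lower bound on the local slope of the curve. Corollary 1 then proves the textbook rule for an explicit choice of the capacitor. Theorem 2 finds how much variation of the VCO gain the loop tolerates when $RC>T_{\rm ref}$ and the loop gain tends to zero. It also shows that the analogue of Kalman's conjecture [7] fails for the CP-PLL: checking every linear VCO from the range of slopes is not enough.

The proof uses an energy of the Lurie–Postnikov form, which is standard for classical PLLs (see, e.g., [8]). In the CP-PLL this energy need not decrease, because sampling can add energy wherever the tuning curve rises. We show that, through the filter resistor, the same rise removes more energy during a full oscillation.

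## II. A model of CP-PLL with nonlinear VCO in the signal space

The PFD is that of [4]. Its output $i(t)$ takes the values $0,\pm I_p$. A reference edge raises it by one level and a VCO edge lowers it by one level, when such a level exists. Simultaneous edges set it to zero. Reference edges occur at the multiples of $T_{\rm ref}=1/\omega_{\rm ref}$, and a VCO edge occurs whenever $\theta_{\rm vco}$ reaches a new integer. With the filter $R+1/(Cs)$ we have

$$\dot v_c=i/C,\qquad \dot\theta_{\rm vco}=\Omega(v_c+Ri).\tag{1}$$

**Standing assumption.** The tuning curve $\Omega:\mathbb R\to[0,\infty)$ is nondecreasing, has Lipschitz constant $K$, and takes the value $\omega_{\rm ref}$ at exactly one point $v_*$.

The model of [4] corresponds to $\Omega(v)=\max(0,\omega_{\rm vco}^{\rm free}+Kv)$. Measure time in reference periods and put

$$z=\frac{C(v_c-v_*)}{I_pT_{\rm ref}},\quad f(z)=T_{\rm ref}\,\Omega(v_c),\quad r=\frac{RC}{T_{\rm ref}},\quad \kappa=\frac{KI_pT_{\rm ref}^2}{C}.\tag{2}$$

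We call $\kappa$ the loop gain. It equals $2\beta$ in the notation of [4]. Now $\dot z=i/I_p$ and $\dot\theta_{\rm vco}=f(z+ri/I_p)$. The function $f$ is nonnegative, nondecreasing and $\kappa$-Lipschitz, and $f(z)-1$ has the sign of $z$. Further we assume $r>1$.

## III. Derivation of discrete time model

Number the complete PFD pulses. Let $p_k$ be the signed width of pulse $k$, and let $z_k=z_{k-1}+p_k$ be the value of $z$ at its end. Positive pulses are called UP and negative pulses DOWN. Simultaneous edges at zero PFD output count as a pulse of zero width, of the same type as its predecessor.

At the end of pulse $k$ the fractional parts of the reference and VCO phases are

$$x_k=p_k^+\bmod 1,\qquad \phi_k=\Big(\int_{z_k}^{z_k+p_k^-}f(y-r)\,dy\Big)\bmod 1,$$

where $p^\pm=\max(\pm p,0)$. The sign of

$$c_k=1-\phi_k-(1-x_k)f(z_k)$$

tells which edge comes next. This gives the exact model

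$$\int_{z_k}^{z_k+p_{k+1}}f(y+r)\,dy=c_k\ \ \text{ if } c_k\ge0,\qquad p_{k+1}=\frac{c_k}{f(z_k)}\ \ \text{ if } c_k\le0.\tag{3}$$

Every DOWN pulse is shorter than $1$. An UP pulse spends less than one time unit in the region $z\ge-r$, because $c_k\le1$ and $f(y+r)>1$ for $y>-r$. In particular, an UP pulse ending at $z\ge0$ is shorter than $1$.

Where $f>0$, put $h=1-1/f$. This function is nondecreasing and has the sign of $z$. For $f(z_k)>0$ define $d_k$ by

$$p_{k+1}-p_k=-h(z_k)-d_k.\tag{4}$$

There are four cases for the types of pulses $k$ and $k+1$.

**Case 1: UP, UP.** Here $c_k/f(z_k)=x_k-h(z_k)$ and $x_k\le p_k$, so

$$d_k\ge\frac1{f(z_k)}\int_{z_k}^{z_{k+1}}\big(f(y+r)-f(z_k)\big)dy\ge0.\tag{5}$$

**Case 2: UP, DOWN.** Here $c_k<0$ forces $z_k>0$. We call $z_k$ a *top*. Since $p_k<1$,

$$d_k=0,\qquad p_k+|p_{k+1}|=h(z_k).\tag{6}$$

**Case 3: DOWN, DOWN.** Here $-d_k=|p_k|-\phi_k/f(z_k)$. Since $|p_k|<1<r$,

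$$-d_k\ge\frac1{f(z_k)}\int_{z_k}^{z_{k-1}}\big(f(z_k)-f(y-r)\big)dy\ge0.\tag{7}$$

**Case 4: DOWN, UP.** Here $c_k>0$ forces $z_k<0$. We call $z_k$ a *bottom*. We have $p_{k+1}\le c_k/f(z_k)\le-h(z_k)$.

Combining the cases, we obtain

$$\begin{aligned}p_{k+1}&\le p_k^+-h(z_k)&&\text{if pulse }k+1\text{ is UP},\\ |p_{k+1}|&\le p_k^-+h(z_k)&&\text{if pulse }k+1\text{ is DOWN}.\end{aligned}\tag{8}$$

## IV. Locked state and pull-in range

The locked state is $(p,z)=(0,0)$. The loop is *globally stable* if this state is Lyapunov stable and $(p_k,z_k)\to0$ for every initial capacitor voltage, phase and PFD state.

### A. Arbitrary tuning curves

Put

$$\Delta=f(r-15)-f(15-r).\tag{9}$$

This is the frequency swing caused by the resistor at lock, measured over a slightly shortened window. It is compared with $\kappa$, which bounds the frequency change caused by the capacitor in one period. Note that $\Delta>0$ implies $r>15$.

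**Theorem 1.** *Under the standing assumption, the CP-PLL is globally stable in each of the following cases:*

*(a) $\Delta\ge41\kappa$;*

*(b) $\Delta\ge3\kappa$ and $\kappa\le1/100$;*

*(c) $\Delta\ge c\kappa$ with $c>1/4$, and $\kappa\le\kappa_0(c)$, where $\kappa_0(c)>0$ depends only on $c$.*

*Statement (c) is false for every $c<1/4$.*

For example, if $r=100$ and $\kappa\le1/100$, the peak VCO gain may be 56 times the mean gain over the window in (9).

**Corollary 1.** *Let $\Omega$ be $K$-Lipschitz, strictly increasing on $[v_1,v_2]$ from $\omega_{\min}>0$ to $\omega_{\max}$, and constant on each side of this interval. Put*

$$D=\min_{v_1\le v\le v_2}\big[\Omega(v+RI_p/2)-\Omega(v-RI_p/2)\big]>0.$$

*If*

$$C\ge\frac1{\omega_{\min}}\max\Big\{\frac{30}R,\ \frac{41KI_p}D\Big\},$$

*then the loop is globally stable for every $\omega_{\rm ref}\in(\omega_{\min},\omega_{\max})$.*

*Proof.* We have $r\ge30$, so $r-15\ge r/2$ and $\Delta\ge T_{\rm ref}D\ge41\kappa$. ∎

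Lock is impossible outside $[\omega_{\min},\omega_{\max}]$. Thus the pull-in range of such a loop is its tuning range, up to the endpoints.

### B. Tuning curves with bounded gain ratio

Let $\mathcal F(\kappa,\mu)$ be the class of curves $f$ from Section II with $f'\ge\kappa/\mu$ almost everywhere on the set $\{1/2<f<2\}$.

**Theorem 2.** *Fix $r>1$ and $\mu\ge1$. The following holds for all $\kappa$ below a positive bound depending on $r$ and $\mu$.*

*(a) If $\mu<8r+1$, the loop is globally stable for every $f\in\mathcal F(\kappa,\mu)$.*

*(b) If $\mu>8r+1$, there is $f\in\mathcal F(\kappa,\mu)$, smooth where it is positive, for which an asymptotically stable locked state coexists with an asymptotically stable periodic orbit.*

The orbit in (b) is a hidden oscillation: it cannot be reached from a small neighborhood of the locked state. At the same time, by (a) with $\mu=1$, every linear VCO with overload and with gain in $[\kappa/\mu,\kappa]$ gives a globally stable loop.

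The stability statements are proved in Sections V–VII, and the negative statements in Section VIII.

## V. Runs of PFD pulses

A *run* is a maximal sequence of consecutive pulses of one type. It is *complete* if it leads from a bottom to a top or from a top to a bottom.

**Lemma 1.** *A trajectory with an infinite run tends to the locked state.*

*Proof.* In an infinite UP run $z_k$ is nondecreasing. If some $z_j>0$, then by (8) each further step reduces $p_k$ by at least $h(z_j)$, which is impossible. Likewise an infinite DOWN run stays in $z\ge0$. In both cases $z_k$ has a limit $z_\infty$. Hence $p_k,x_k,\phi_k\to0$, and $c_k\to0$ by (3). Thus $f(z_\infty)=1$ and $z_\infty=0$. ∎

**Lemma 2.** *For every $\rho>0$ there is $\delta>0$ with the following property. If $|p_j|,|z_j|\le\delta$, then $|p_k|,|z_k|\le\rho$ for all $k>j$ in the run containing pulse $j+1$.*

*Proof.* We may assume $f(-\rho)>0$. Only (8) is used, so by symmetry it suffices to treat an UP run. Let $\chi=\max_{|z|\le\delta}|h(z)|$. While $z_k\le0$, inequality (8) gives $p_{k+1}^2\le(p_k^+)^2+2\chi p_{k+1}$. Summing, we get $p_{k+1}^2\le\delta^2+2\chi(\delta+p_{k+1})$. For $z_k>0$ the widths decrease.

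Thus all widths in the run are at most some $P(\delta)$, which tends to zero with $\delta$. If $P<\min\{h(\rho/2),\rho/2\}$, then by (8) the run cannot continue from a point $z_k\ge\rho/2$. ∎

**Lemma 3.** *If $\kappa\ge1/100$ and $\Delta\ge41\kappa$, every trajectory has at most three runs.*

*Proof.* Put $\lambda=\sqrt\kappa\ge1/10$. Then $\Delta\ge\lambda^2+4\lambda$, so

$$f(r-15)\ge(1+\lambda)^2\qquad\text{or}\qquad f(15-r)\le1-2\lambda.$$

In the first case consider an UP run starting at a bottom. It cannot end before reaching a point $z_k\ge-15$. The first such point is either the bottom, where $x_k=0$, or satisfies $z_k\le-14$. In either event

$$-15\le z_k\le0,\qquad x_k\le\lambda|z_k|.$$

These inequalities give $c_k\le(\lambda^2+\lambda)|z_k|$, and so $p_{k+1}\le\lambda|z_k|/(1+\lambda)$. Hence they also hold for $k+1$. The run never reaches $z>0$ and is therefore infinite.

In the second case $\lambda\le1/2$. Consider a DOWN run starting at a top. In the same way, its first point $z_k\le15$ satisfies $z_k\ge0$ and $\phi_k\le\lambda z_k$. Then $|p_{k+1}|\le(\lambda^2+\lambda)z_k$, whence

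$$z_{k+1}\ge(1-\lambda-\lambda^2)z_k\ge0,\qquad \phi_{k+1}\le(1-2\lambda)(\lambda^2+\lambda)z_k\le\lambda z_{k+1}.$$

By induction this run is infinite. ∎

Lemmas 1–3 prove Theorem 1(a) for $\kappa\ge1/100$. For smaller $\kappa$ it follows from Theorem 1(b).

## VI. Energy balance for small loop gain

In this section $\kappa\le1/100$. Put

$$\eta=\sqrt{\frac{\kappa}{1-\kappa/4}},\qquad \varepsilon=\frac\eta{1-\eta}<0.112,\qquad\text{so that}\quad\varepsilon^2=\frac{4\kappa(1+\varepsilon)^2}{4-\kappa}.\tag{10}$$

### A. Range of the VCO frequency

**Lemma 4.** *At the end of a complete run, $(1+\varepsilon)^{-1}\le f(z_k)\le1+\varepsilon$.*

*Proof.* Consider the points of the run after it has crossed zero. Put $q_k=|p_k|$. Let $u_k=h(z_k)$ for an UP run and $u_k=1-f(z_k)$ for a DOWN run. At the first such point $0\le u_k\le\kappa q_k$ and $q_k<1$. Afterwards, by (8),

$$q_{k+1}\le q_k-u_k,\qquad 0\le u_{k+1}\le u_k+\kappa q_{k+1}.$$

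The form $W_k=u_k^2-\kappa u_kq_k+\kappa q_k^2$ is initially at most $\kappa$, and

$$W_{k+1}\le u_k^2+\kappa u_kq_{k+1}+\kappa q_{k+1}^2\le W_k.$$

Since $W_k\ge(1-\kappa/4)u_k^2$, we get $u_k\le\eta$. It remains to note that $1-\eta=(1+\varepsilon)^{-1}$. ∎

### B. Energy of a revolution

A *revolution* is the part of a trajectory from a top $M=z_{k_0}$ that ends a complete run, through the next bottom $m=z_{k_1}$, to the next top $M'=z_{k_2}$. Each pulse $k$ with $k_0<k\le k_2$ sweeps the *segment* between $z_{k-1}$ and $z_k$, with midpoint $\bar z_k$. Sums over $k$ below refer to these pulses.

On $S=[m,\max(M,M')]$ the bounds of Lemma 4 hold, so $h$ is $\varepsilon^2$-Lipschitz there. While this revolution is considered, we redefine $h$ outside $S$ by continuing it as a constant on each side. The function $f$ is not changed. Put

$$H_+=\max h,\quad H_-=-\min h,\quad H=\max(H_+,H_-),\quad N=H_+^2+H_-^2,\quad U(y)=2\int_0^yh.$$

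The function $U$ is convex and positive for $y\ne0$. Also

$$H^2\le N,\qquad H(H_++H_-)\le\tfrac{1+\sqrt2}{2}N\le1.21N.$$

Interpolate the trajectory by a $C^1$ quadratic spline $Z(t)$, where $t$ is an auxiliary parameter:

$$Z(k)=\bar z_k,\qquad\dot Z(k)=p_k,\qquad\ddot Z=p_{k+1}-p_k\ \text{ on }(k,k+1).$$

We call $[k,k+1]$ *step* $k$. On it

$$\dot Z^2=p_kp_{k+1}+2(p_{k+1}-p_k)(Z-z_k).\tag{11}$$

In Cases 1 and 3 the spline passes monotonically through $z_k$. In the steps $k_0,k_1,k_2$ it moves toward $z_k$ and turns back, at times $t_0,t_1,t_2$. By (11) and (8), the turn occurs at a distance at most $|p_{k+1}|/2\le|h(z_k)|/2$ from $z_k$. In particular, it occurs between $z_k/2$ and $z_k$.

Define the energy $V=\dot Z^2+U(Z)$ on $[t_0,t_2]$. At the three turning times

$$U(z_k)-H^2\le V\le U(z_k).\tag{12}$$

By (4), on step $k$

$$\dot V=2\dot Z\,\big(h(Z)-h(z_k)\big)-2d_k\dot Z.\tag{13}$$

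Call the revolution *contracting* if $V(t_2)\le V(t_0)-N/15$.

**Lemma 5.** *If all revolutions are contracting, the loop is globally stable.*

*Proof.* The energy at a top is the same in the two adjacent revolutions. If there are infinitely many runs, the numbers $N$ therefore have a finite sum. The tops and bottoms then tend to zero, and so do $z_k$ and $p_k$. If there are finitely many runs, Lemma 1 applies.

For a small initial state, Lemma 2 keeps the first four runs small. They include the second top, if it exists. At each later top $M$, the value $U(M/2)$ is at most the energy at the second top, and $p_k\le h(M)$ by (6). So the states at all later tops are uniformly small. Lemma 2, applied twice, controls the two runs following each top. ∎

### C. Auxiliary estimates

Put

$$E=\max\{\max V,\ U(M),\ U(m),\ U(M')\},\qquad E_-=\min V.$$

For $L\ge0$ let

$$s_L=\sqrt{(L-U)^+},\qquad I(L)=\int s_L\,dh,\qquad J(L)=\int s_L\,dy.$$

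We abbreviate $s=s_E$, $s_-=s_{E_-}$, $I=I(E)$ and $J=J(E)$.

For $y$ between $0$ and $y_1$, the Lipschitz bound on $h$ gives

$$U(y_1)-U(y)\ge\big(h(y_1)^2-h(y)^2\big)/\varepsilon^2.$$

Taking for $y_1$ the two ends of $S$, we get $E\ge H^2/\varepsilon^2$ and, after integration, $I\ge\pi N/(4\varepsilon)$. Taking the two points with $U(y_1)=L$, we get $\int_{U<L}(L-U)^{-1/2}dh\le\pi\varepsilon$. Hence

$$H\le\varepsilon\sqrt E,\qquad N\le1.28\,\varepsilon I,\qquad I\le\varepsilon^2J,\tag{14}$$

$$I(L_2)-I(L_1)\le\tfrac\pi2\varepsilon(L_2-L_1)\quad\text{for }0\le L_1\le L_2.\tag{15}$$

Convexity gives $U(\tau y)\le\tau U(y)$ for $0\le\tau\le1$. Therefore

$$\operatorname{length}\{U\le L\}\le\frac{3J(L)}{2\sqrt L},\qquad J(\tau L)\ge\tau^{3/2}J(L).\tag{16}$$

For $y$ in segment $k$ we have $|U(y)-U(\bar z_k)|\le H|p_k|$. Since $V(k)=p_k^2+U(\bar z_k)$, this gives

$$s_-(y)-H\le|p_k|\le s(y)+H.\tag{17}$$

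The sampling errors are the nonnegative numbers

$$e_k=2\int_{z_{k-1}}^{\bar z_k}\big(h(y)-h(z_{k-1})\big)dy,\qquad e_k'=2\int_{z_k}^{\bar z_k}\big(h(y)-h(z_k)\big)dy.$$

Both are at most $\varepsilon^2p_k^2/4$, and $e_k\le|p_k|\,|h(z_k)-h(z_{k-1})|$. The segments cover $S$ at most twice. Integrating (17) with respect to $dh$ and $dy$, and using (14) and (16), we obtain

$$\sum e_k\le2I+2.42N,\qquad\sum p_k^2\le(2+3\varepsilon)J.\tag{18}$$

### D. Non-contracting revolutions

Put $\sigma=(s_--\frac32H)^+$. This function is largest at $0$ and concave on the interval where it is positive. By (12), that interval is swept by both runs of the revolution. On a segment with lower end $z$ define

$$A(y)=f(y+r)-f(z)\ \ \text{(UP segment)},\qquad B(y)=f(z)-f(y-r)\ \ \text{(DOWN segment)}.$$

Both functions are nonnegative.

**Lemma 6.** *Suppose that a revolution is not contracting, and put $\Theta=1-4.17\varepsilon$. Then*

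$$E_-\ge\Theta E,\qquad\int\sigma\,dh\ge0.27\,I,\qquad\int\sigma\,dy\ge\Theta\big(\sqrt\Theta-\tfrac94\varepsilon\big)J,\tag{19}$$

$$\frac2{1+\varepsilon}\int\sigma\,(A+B)\,dy\le\sum(e_k-e_k')+\frac N3.\tag{20}$$

*Inequality (20) remains true if $A$ and $B$ are replaced by their means over each segment.*

*Proof.* **Step 1: the energy varies little.** The first term of (13) is positive only while $Z$ moves away from $z_k$. Its positive part on step $k$ has integral at most $e_{k+1}$. On $[k_2,t_2]$ the term is nonpositive.

By (5)–(7), the second term is nonpositive except on the bottom step. There put $q=|p_{k_1}|$ and $p=p_{k_1+1}\le H_-$, so that $d=d_{k_1}=H_--p-q$. If $d\ge0$, the positive part of this term has integral $dq^2/(p+q)\le(H_--q)q$. If $d<0$, it has integral $|d|p^2/(p+q)\le p^2$. Both are at most $N$.

Thus the total increase of $V$ is at most $\sum e_k+N$. Since the revolution is not contracting, the total decrease exceeds the total increase by less than $N/15$. With (12), (18), (14) and (15) this gives

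$$E-E_-\le2I+4.5N\le2.65\,I\le4.17\,\varepsilon E.$$

Next, by (15) and (14),

$$\int\sigma\,dh\ge I(E_-)-\tfrac32H(H_++H_-)\ge(1-4.17\varepsilon-2.33\varepsilon)I\ge0.27\,I.$$

By (14) and (16), $\int\sigma\,dy\ge J(E_-)\big(1-\frac94\varepsilon\sqrt{E/E_-}\big)$ and $J(E_-)\ge\Theta^{3/2}J$. This proves (19).

**Step 2: dissipation.** Take a segment whose lower end $z_k$ belongs to Case 1 or Case 3. Its length $l$ is one of $|p_k|,|p_{k+1}|$. Let $l'$ be the other. By (11), $ll'+U(z_k)\ge E_-$. So on the segment

$$s_-^2\le ll'+2Hl\le\Big(\frac{l+l'}2+H\Big)^2,$$

and hence $2\sigma\le l+l'$. The integral of $2d_k\dot Z$ over step $k$ equals $(l+l')|d_k|$. By (5) or (7), it is at least $\frac2{1+\varepsilon}\int\sigma A$ or $\frac2{1+\varepsilon}\int\sigma B$, taken over the segment.

The two segments of the bottom step remain. On them $s_-^2\le2H(y-m)$ by (12). On the UP segment $y-m\le p\le H$, so $\sigma=0$. On the DOWN segment $B\le f(m)\le1$ and

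$$2\sigma\le\big(2\sqrt{2Hq}-3H\big)^+\le(q-H)^+.$$

The integral of $2d\dot Z$ over the bottom step is

$$(p-q)d=p(H_--p)+q(q-H_-)\ge q(q-H)^+-N/4.$$

Summing over the steps, we get

$$\int_{t_0}^{t_2}2d_k\dot Z\,dt\ge\frac2{1+\varepsilon}\int\sigma(A+B)\,dy-\frac N4.$$

On each segment $2\sigma$ was bounded by a constant, so the same holds with the means of $A$ and $B$.

**Step 3: balance.** The first term of (13) has integral $e_{k+1}-e_k'$ over a full step $k$. Its integral over $[t_0,t_2]$ is therefore at most $\sum(e_k-e_k')+e'_{k_2}$. By (6), $e'_{k_2}\le\varepsilon^2N/4$. Now (20) follows from $V(t_2)-V(t_0)>-N/15$ and $\frac14+\frac1{15}+\frac{\varepsilon^2}4<\frac13$. ∎

## VII. Proof of global stability

By Lemma 5 it suffices to exclude non-contracting revolutions. Suppose that one exists.

### A. Proof of Theorem 1(b) and (c)

Here $r>15$. Let $\ell$ be the length of the interval $\{\sigma>0\}$.

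**Large oscillation: $\ell\ge15$.** We have $A\ge f(y+r)-f(y)$ and $B\ge f(y-1)-f(y-r)$. By Fubini's theorem,

$$\int\sigma(A+B)\,dy\ge\int\Big(\int_{[w-r,\,w]\cup[w+1,\,w+r]}\sigma\,dy\Big)df(w).$$

Let $\sigma(w)>0$. By concavity, $\sigma$ dominates the triangular function that has its peak $\sigma(w)$ at $w$ and vanishes at the ends of $\{\sigma>0\}$. This function has integral at least $\frac{15}2\sigma(w)$ over $[w-r,w+r]$, and at most $\sigma(w)$ over $[w,w+1]$. So the inner integral is at least $6.5\,\sigma(w)$.

On $S$ we have $df=f^2dh$. The left side of (20) is thus at least

$$13(1+\varepsilon)^{-3}\cdot0.27\,I>2.5\,I.$$

By (18) and (14), the right side is at most $2I+2.76N<2.4\,I$. This is a contradiction.

**Small oscillation: $\ell<15$.** Now $|y|<15$ wherever $\sigma(y)>0$. At such points $A+B\ge\Delta-\kappa\bar q$, where $\bar q\le\min(1,\sqrt E)$ is the largest DOWN width in the revolution. By (18) and (14), the right side of (20) is at most $\frac12\varepsilon^2(1+2.4\varepsilon)J$. Using (19) and (10), we obtain

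$$\frac\Delta\kappa\le\bar q+\frac{(1+\varepsilon)^3(1+2.4\varepsilon)}{(4-\kappa)\,\Theta\,(\sqrt\Theta-\frac94\varepsilon)}.\tag{21}$$

For $\kappa\le1/100$ the numerator is less than $1.75$ and the denominator is greater than $1$. Hence $\Delta<3\kappa$, which proves (b).

Further, $\sigma(15)=0$ gives

$$\Theta E\le U(15)+\tfrac94H^2\le225\varepsilon^2+\tfrac94\varepsilon^2E.$$

So $\bar q=O(\varepsilon)$, and the right side of (21) is at most $\frac14+O(\sqrt\kappa)$, with an absolute constant. This proves (c). ∎

### B. Proof of Theorem 2(a)

Let $\kappa\to0$ with $r$ and $\mu$ fixed. All estimates below are uniform in $f$ and in the revolution.

Within distance $r$ of $S$ we have $1/2<f<2$, so $f'\ge\kappa/\mu$ there. Let $\sigma(y)>0$, and let $p$ and $q$ be the lengths of the UP and DOWN segments containing $y$. The means of $A$ and $B$ over these segments are at least

$$\frac\kappa\mu\Big(r+\frac p2\Big)\qquad\text{and}\qquad\frac\kappa\mu\Big(r-\frac q2\Big).$$

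When $Z$ crosses zero downward, $V=\dot Z^2<1$. Hence $E_-<1$ and $E<2$. By (17), (14) and (19),

$$q-p\le\sqrt{E-E_-}+2H=o(1).$$

The left side of (20), taken with the means, is therefore at least $(4r/\mu-o(1))\kappa J$.

On $S$ we have $(1+\varepsilon)^{-2}\kappa/\mu\le h'\le\varepsilon^2$. Thus

$$e_k-e_k'\le\big(1-1/\mu+o(1)\big)\,\kappa p_k^2/4.$$

By (18) and (14), the right side of (20) is at most $\frac12(1-1/\mu+o(1))\kappa J$. Comparing the two sides gives $8r\le\mu-1+o(1)$. If $\mu<8r+1$, this is impossible for small $\kappa$. ∎

## VIII. Example: hidden oscillation above the threshold

We prove Theorem 2(b) by prescribing a nearly sinusoidal cycle and drawing the tuning curve through the values that the cycle requires. P. Seiler and J. Carrasco [9] used this idea for discrete-time Lurie systems, for which the Kalman conjecture already fails in order two [10]. Here the rising and falling points of the cycle are interleaved.

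### A. The cycle

Since $\mu>8r+1$, we can choose $\nu>1/\mu$ with $4r\nu<\frac12(1-1/\mu)$. Put

$$f(z)=\max(0,1+\nu\kappa z)\ \text{ for }|z|\ge\tfrac12,\qquad\alpha=\nu\kappa r.$$

For small $\kappa$ choose an even $n$ such that $\psi=2\pi/n$ satisfies $\psi^2=\frac12(1+1/\mu)\kappa\,(1+o(1))$. Put

$$\vartheta_k=(k+\tfrac14)\psi,\qquad w_k=\cos\vartheta_k-\cos\vartheta_{k-1}.$$

Define an $n$-periodic sequence $P_k$ by

$$P_k+\tfrac\alpha2|P_k|=w_k+b,$$

where $b$ is chosen by continuity so that the sum of $P_k$ over a period is zero. Summation gives $nb=\frac\alpha2\sum|P_k|$. Hence $b=O(\psi^3)$ and $P_k=w_k+O(\psi^3)$. Since $|w_k|\ge2\sin\frac\psi2\sin\frac\psi4$, no $P_k$ vanishes, and exactly half of them are positive.

Let $Y_0=\cos\vartheta_0$ and $Y_k=Y_{k-1}+P_k$. For a small amplitude $a>0$ put $z_k=aY_k$ and $p_k=aP_k$. These sequences solve (3) if

$$(1-p_k^+-p_{k+1}^-)f(z_k)+\int_{z_k}^{z_k+p_k^-}\!f(y-r)\,dy+\int_{z_k}^{z_k+p_{k+1}^+}\!f(y+r)\,dy=1.\tag{22}$$

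The integrals involve only the part of $f$ that is already defined, so we use (22) to define $f(z_k)$. As $a\to0$ we get $f(z_k)=1+a\gamma_k+O(a^2)$, where

$$\begin{aligned}\gamma_k&=P_k-P_{k+1}-\alpha(P_{k+1}^+-P_k^-)\\&=w_k-w_{k+1}-\tfrac\alpha2(P_k+P_{k+1})\\&=4\sin^2\tfrac\psi2\,\cos\vartheta_k+\alpha\sin\psi\,\sin\vartheta_k+O(\psi^5).\end{aligned}\tag{23}$$

### B. The tuning curve

List the indices modulo $n$ in the order $0,-1,1,-2,2,\dots$. The angle in position $j$, for $0\le j<n$, is $(-1)^j(2j+1)\psi/4$. The cosines decrease along this list. The gap between positions $j-1$ and $j$ is $2\sin\frac\psi4\sin\frac{j\psi}2$, which has order $\psi^2\min(j,n-j)$.

The two indices are $\min(j,n-j)$ steps apart on the cycle. So the corresponding gap between the $Y_k$ differs from the gap between the cosines by a factor $1+O(\psi)$. By (23), as $a\to0$ the slopes of the chords joining neighboring points $(z_k,f(z_k))$ tend to

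$$4\sin^2\tfrac\psi2\pm\alpha\sin\psi\cot\tfrac\psi4+O(\psi^3)=\kappa\Big(\frac{1+1/\mu}2\pm4r\nu+o(1)\Big).$$

These numbers lie strictly between $\kappa/\mu$ and $\kappa$. So does $\nu\kappa$, the limiting slope of the chords from the two extreme points to $z=\pm\frac12$.

We have $|\cos\vartheta_k|\ge\sin\frac\psi4$, and $4\alpha/\psi^2$ has a limit smaller than $1$. Hence $\gamma_k$ has the sign of $\cos\vartheta_k$. The polygon formed by the chords therefore takes the value $1$ at a single point $z_*=O(a)$, which differs from all $z_k$.

Fix a small $\kappa$ and then a small $a$. The chord inequalities are strict, so there is a smooth interpolant $f$ through the points $(z_k,f(z_k))$ and $(z_*,1)$ with $\kappa/\mu<f'<\kappa$, which matches the outer part. Its slope near each of these points can be prescribed freely in $(\kappa/\mu,\kappa)$. We take $f'=\nu\kappa$ near $z_*$ and $f'=\frac9{16}\psi^2$ near each $z_k$. The latter value is admissible because $\mu>9$. After the origin is moved to $z_*$, we have $f\in\mathcal F(\kappa,\mu)$.

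### C. Stability

Since all $p_k\ne0$, the map is smooth near the cycle. As $a\to0$, the linearization of (22) tends to

$$(1+\alpha\mathbf 1_{p_{k+1}>0})\,\delta p_{k+1}=(1-\alpha\mathbf 1_{p_k<0})\,\delta p_k-\tfrac9{16}\psi^2\delta z_k,\qquad\delta z_{k+1}=\delta z_k+\delta p_{k+1}.$$

In the coordinates $(\frac34\psi\,\delta z,\ \delta p)$, each step is a rotation through $\frac34\psi$ plus $O(\psi^2)$. The monodromy matrix is thus a rotation through $3\pi/2$ plus $O(\psi)$, so its eigenvalues are not real. Its determinant is $\big(\frac{1-\alpha}{1+\alpha}\big)^{n/2}<1$. Both eigenvalues therefore lie inside the unit circle, and the cycle is asymptotically stable for small $a$.

The dynamics near the locked state involves $f$ only near $z_*$ and $z_*\pm r$. There $f$ coincides with a curve whose slope is $\nu\kappa+O(a)$ wherever the curve is positive. Theorem 2(a) with $\mu=2$ applies to that curve, so the locked state is asymptotically stable. This proves Theorem 2(b). ∎

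Finally, take $r>16$ and $\mu=8r+2$. For all small $\kappa$ the constructed loop is not globally stable, while

$$\frac\Delta\kappa=2(r-15)\nu>\frac{2(r-15)}{8r+2}.$$

The right side tends to $1/4$ as $r\to\infty$. This proves the last assertion of Theorem 1. ∎

## Conclusion

For the ideal second-order CP-PLL with a tuning curve satisfying the standing assumption, the inequality $\Delta\ge41\kappa$ guarantees lock from every initial state. Under the conditions of Corollary 1, the pull-in range is therefore limited only by the tuning range. Monotonicity of the curve alone does not suffice. For fixed $RC/T_{\rm ref}>1$ and vanishing loop gain, the critical ratio of VCO gains is $1+8RC/T_{\rm ref}$.

The constants $41$, $15$ and $3$ are not optimized, and sharpness is proved only in the limit of small loop gain. The oscillations that prove it have small amplitude and use a rapidly varying VCO gain. The exact threshold at finite gain and the case of higher-order filters are not treated here.
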